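# Belted Engression without Localization: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belted Engression (Tan, Li and Xue, 2026) learns a conditional distribution by passing the covariates through a low-dimensional bottleneck and then through a neural generator. Its convergence rate was obtained by separating the stochastic error from the Monte Carlo error and localizing the former. We prove the same theorem, for every simulation budget, without either step. Each observation and its simulation noise are treated as one data point. The triangle inequality for the energy distance bounds the second moment of the resulting loss. An exact identity for swapping two samples then reduces the uniform control of that loss to the inequality $1+t\le e^t$. This gives an oracle inequality with explicit constants, from which the rate follows by standard approximation and pseudo-dimension bounds for ReLU networks.

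*Keywords:* Energy Distance; Generative Model; Neural Networks; Oracle Inequality.

## 1 Introduction

Distributional regression aims to estimate the whole law of a response $Y\in\mathbb R^r$ given covariates $X\in\mathbb R^p$. Engression (Shen and Meinshausen, 2025) represents this law by a network $g(X,\eta)$ driven by noise $\eta$. The network is fitted with the energy score, using $n$ observations and $m$ noise draws per observation. Belted Engression (Tan, Li and Xue, 2026) adds sufficient dimension reduction by taking $g(x,e)=h(s(x),e)$, where the *belt* $s$ has only $d<p$ outputs.

The theory of these estimators must account for randomness in both the data and the noise. Huang, Xu and Zhu (2026) and Chen, Guo and Shen (2026) obtained rates for Engression that do not improve with $m$. Chai, Fan and Gu (2026) obtained faster rates for scalar responses and large $m$, under additional regularity. Wang, Song and Yang (2026) obtained fast rates at fixed $m$ for a different class of monotone generators, under density conditions.

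The main theorem of Tan et al. (2026, Theorem 1) needs no density condition and covers multivariate responses and all budgets $m\asymp n^\kappa$. Their argument separates the two sources of randomness. It establishes a Bernstein condition (Bartlett and Mendelson, 2006) for the stochastic error, and then localizes to near-optimal networks in the manner of Bartlett, Bousquet and Mendelson (2005). This suggests a question:

*Can one elementary argument control both sources of randomness and still give the full rate?*

We show that it can. The contributions are the following.

- **One second-moment bound for both errors.** We regard $(X_i,Y_i,\eta_{i1},\dots,\eta_{im})$ as a single observation. The excess loss $f$ then satisfies $\mathbb Ef^2\lesssim\mathbb Ef+1/m$ (Lemma 1). The simulation enters only through a variance calculation for a fixed generator, so there is no Monte Carlo process to bound.

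- **An identity in place of localization.** The average of $(1+2v)e^{-u-v}$ over the exchange of $u$ and $v$ is $(1+u+v)e^{-u-v}\le1$. This gives the required uniform control (Lemma 2), with no concentration theorem, Rademacher complexity, chaining or peeling.

- **The theorem at full strength.** The two lemmas yield an oracle inequality (Proposition 1), and from it both parts of the rate theorem (Theorem 1). The network weights remain unrestricted, and the architecture constants may be arbitrary.

Section 2 fixes notation and lists the four standard results that we use. Section 3 presents the method, Section 4 derives the rates, and Section 5 concludes. Complete proofs are in the Supplementary Materials at the end of the paper.

## 2 Preliminaries

**Generators.** Let $X\in[0,1]^p$ and $Y\in\mathcal Y=[-b,b]^r$, and write $B=2b\sqrt r$ for the diameter of $\mathcal Y$. Let $q\ge1$, and let $\eta\sim\mathrm{Unif}([0,1]^q)$ be independent of $(X,Y)$. A *generator* is a measurable map $g:[0,1]^{p+q}\to\mathcal Y$. We write $Q_x$ for the law of $Y$ given $X=x$, and $Q_x^g$ for the law of $g(x,\eta)$.

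**The energy score.** For laws $Q,R$ on $\mathcal Y$ and independent $U,U'\sim Q$ and $A,A'\sim R$, the energy score and the squared energy distance are

$$
\mathrm{ES}(Q,y)=\mathbb E\|U-y\|-\tfrac12\mathbb E\|U-U'\|,
$$

$$
D_e^2(Q,R)=2\mathbb E\|U-A\|-\mathbb E\|U-U'\|-\mathbb E\|A-A'\|.
$$

**Fact 1** (Székely and Rizzo, 2013, Proposition 1). *Up to a positive constant depending on $r$, $D_e^2(Q,R)$ equals $\int_{\mathbb R^r}|\varphi_Q(t)-\varphi_R(t)|^2\|t\|^{-r-1}dt$, where $\varphi$ denotes the characteristic function. In particular, $D_e$ satisfies the triangle inequality.*

The risk of $g$ is $\mathcal L(g)=\mathbb E\,\mathrm{ES}(Q^g_X,Y)$, and its excess risk is $\mathcal E(g)=\mathcal L(g)-\mathbb E\,\mathrm{ES}(Q_X,Y)$. The definitions give $\mathbb E\,\mathrm{ES}(Q,A)=\frac12D_e^2(Q,R)+\frac12\mathbb E\|A-A'\|$. Taking $R=\delta_y$ and then $R=Q_x$, we obtain

$$
\mathrm{ES}(Q,y)=\tfrac12D_e^2(Q,\delta_y)\in[0,B],
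\qquad
\mathcal E(g)=\tfrac12\mathbb E\,D_e^2(Q_X^g,Q_X).
\tag{1}
$$

**Neural networks.** Let $\sigma(t)=\max\{t,0\}$. Denote by $\mathcal F_{NN}^{k,l}(W,D,\bar B)$ the maps $[0,1]^k\to[-\bar B,\bar B]^l$ computed by a fully connected ReLU network with $D$ hidden layers of width $W$. No bound is placed on the weights. Smaller networks are included, since one can add zero units and pass nonnegative hidden activations through identity layers.

The *pseudo-dimension* of a class of real functions is the VC dimension of the sets $\{(u,t):f(u)>t\}$. With $j=\lceil\beta\rceil-1$, the Hölder ball $\mathcal H^\beta([0,1]^k,B_0)$ consists of the functions whose partial derivatives of order at most $j$ are bounded by $B_0$, and whose partial derivatives of order $j$ are $(\beta-j)$-Hölder with constant $B_0$.

**Fact 2** (Sauer, 1972). *A family of sets of VC dimension at most $V$ cuts out at most $(k+1)^V$ subsets of any $k$ points.*

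**Fact 3** (Bartlett, Harvey, Liaw and Mehrabian, 2019). *Fix a feed-forward ReLU architecture with $S\ge2$ parameters, $L$ layers and one linear output, in which a unit may take inputs from any earlier layers. The functions it computes have pseudo-dimension at most $CSL\log S$, where $C$ is universal.*

**Fact 4** (Jiao, Shen, Lin and Huang, 2023, Corollary 3.1). *There is a constant $C=C(\beta,k)$ with the following property. For every $f\in\mathcal H^\beta([0,1]^k,B_0)$ and all integers $N,M\ge2$, some ReLU network of width at most $CN\log N$ and depth at most $CM\log M$ is within $CB_0(NM)^{-2\beta/k}$ of $f$ everywhere on $[0,1]^k$.*

None of these facts involves a sample or an estimator. As is implicit in the original theorem, estimators are assumed to exist and to be jointly measurable in the sample and their argument. The notation $\widetilde O$ hides constants independent of $n,m$ and powers of $\log n$ and $\log m$.

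## 3 Methodology

We first compute two moments of the loss of a fixed generator. We then pass from a fixed generator to one chosen from the data.

### 3.1 Observation Blocks

For $m\ge2$, a *block* is $Z=(X,Y,\eta_1,\dots,\eta_m)$, where the $\eta_j$ are independent copies of $\eta$, independent of $(X,Y)$. The training sample consists of $n$ i.i.d. blocks $\mathbf Z=(Z_1,\dots,Z_n)$. Write $Pf=\mathbb Ef(Z)$ and $P_nf=n^{-1}\sum_if(Z_i)$. With $G_j=g(X,\eta_j)$, define

$$
\ell_g(Z)=\frac1m\sum_{j}\|Y-G_j\|-\frac1{2m(m-1)}\sum_{j\ne k}\|G_j-G_k\|,
\qquad
f_g(Z)=\ell_g(Z)-\mathrm{ES}(Q_X,Y).
$$

The Engression objective is $\hat{\mathcal L}(g)=P_n\ell_g$. It has the same minimizers as $P_nf_g$, because the subtracted term does not depend on $g$. The triangle inequality gives, for any two generators,

$$
|f_g(Z)-f_{g'}(Z)|\le\frac2m\sum_j\|g(X,\eta_j)-g'(X,\eta_j)\|.
\tag{2}
$$

**Lemma 1** (Block moments). *Every generator $g$ satisfies*

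$$
|f_g|\le B,\qquad Pf_g=\mathcal E(g),\qquad Pf_g^2\le4B\,\mathcal E(g)+\frac{B^2}{m}.
$$

**Remark 1** (Comparison with existing variance bounds). The use of a Bernstein condition for this theorem is due to Tan et al. (2026). The $1/m$ term is the classical variance bound for a U-statistic (Hoeffding, 1948). Song, Ma, Yang and Shao (2026, Lemma 1) prove a bound of the same combined form for kernel scores, and use it to compare fixed generators. Blocks are also used as observations in arXiv:2612.42058 (Appendix E.1), for a squared loss.

### 3.2 Swapping and the Oracle Inequality

For a finite class, Lemma 1 could be followed by Bernstein's inequality and a union bound. Networks with unrestricted weights, however, admit no fine finite net in the supremum norm. For example, the ramps $\sigma(4^kx_1)-\sigma(4^kx_1-1)$, $k\ge0$, are at mutual distance at least $3/4$. The next lemma requires finiteness only on finite sets of points.

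**Lemma 2** (Swapping). *Let $\mathcal F$ be a class of measurable functions with $|f|\le B$ that has at most $K$ distinct restrictions to any $2n$ points. Let $\hat f\in\mathcal F$ be chosen from $\mathbf Z$. Then, for $0<\lambda\le1/(4B)$,*

$$
\mathbb E\big[P\hat f-4\lambda P\hat f^2-P_n\hat f\big]\le\frac{\log K}{\lambda n}.
$$

**Remark 2** (Comparison with existing swapping arguments). Exchanging a sample with an independent copy goes back to Vapnik and Chervonenkis (1971), and inequalities of this type are known. The closest work is that of Grünwald, Steinke and Zakynthinou (2021), who derive fast rates from a second-order exponential inequality for a swapped pair; see also Li, Han and Jun (2026, Lemma 21). Our proof chooses a product whose average over swaps can be computed exactly. Its last step, the bound $\log(1+t)\ge t-t^2$ applied to linear factors, is familiar from Cesa-Bianchi, Mansour and Stoltz (2007).

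Rounding the outputs of the generators to a grid makes Lemma 2 applicable and gives the following bound.

**Proposition 1** (Oracle inequality). *Let $\mathcal G$ be a class of generators, each of whose $r$ coordinate classes has pseudo-dimension at most $V$, where $V\ge1$. Put $H=rV\log(2n^2m+1)$. If $\hat g$ minimizes $\hat{\mathcal L}$ over $\mathcal G$, then for all $n\ge1$ and $m\ge2$,*

$$
\mathbb E\,\mathcal E(\hat g)\le2\inf_{g\in\mathcal G}\mathcal E(g)+70B\,\frac Hn+8B\sqrt{\frac H{nm}}.
$$

The last two terms come from a single optimization. The lemmas produce an error of order $\lambda/m+H/(\lambda n)$ for any $\lambda\le1/(32B)$. Its minimum has order $\sqrt{H/(nm)}$ when the constraint is slack, and order $H/n$ when it binds. These are the two regimes of Theorem 1 below.

## 4 Theoretical Properties

### 4.1 Convergence Rates for Belted Engression

Identify a pair $(s,h)$ with the generator $h(s(x),e)$. The Belted Engression estimator $(\hat s,\hat h)$ minimizes $\hat{\mathcal L}$ over

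$$
s\in\mathcal F_{NN}^{p,d}(W_s,D_s,\bar B_s)\ \text{ with }\ s([0,1]^p)\subseteq[0,1]^d,
\qquad
h\in\mathcal F_{NN}^{d+q,r}(W_h,D_h,\bar B_h).
$$

Let $S_s$ and $S_h$ be the parameter counts of the two architectures. The hypotheses of Tan et al. (2026, Theorem 1) imply the following assumptions.

**Assumption 1.** For some $d<p$ there are maps $s^*$ and $h^*$ such that $s^*(X)\in[0,1]^d$ almost surely and $h^*(s^*(x),\eta)\sim Q_x$ for almost every $x$ under the law of $X$.

This is the generative form of the condition that $X$ and $Y$ are independent given $s^*(X)$. The pair $(s^*,h^*)$ is the reference pair fixed in the original theorem.

**Assumption 2.** The coordinates of $s^*$ lie in $\mathcal H^{\beta_s}([0,1]^p,B_s)$, and those of $h^*$ lie in $\mathcal H^{\beta_h}([0,1]^{d+q},B_h)$. For every $e$, the map $h^*(\cdot,e)$ is $L_h$-Lipschitz on $[0,1]^d$.

**Assumption 3.** Almost surely $\|Y\|\le B_Y$. The envelopes are fixed constants with $\bar B_s\ge1$ and $\bar B_h\ge B_Y$.

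**Assumption 4.** For each $\nu\in\{s,h\}$ there is a fixed $w_\nu\in(0,1/2)$ such that, as $n\to\infty$,

$$
W_\nu\asymp N_\nu\log N_\nu,\qquad D_\nu\asymp M_\nu\log M_\nu,
\qquad\text{where }N_\nu=\lceil n^{w_\nu}/\log^2n\rceil,\quad M_\nu=\lceil\log n\rceil.
$$

The original theorem asks for $\bar B_h\ge2B_Y$ and for particular constants in Assumption 4. Here any fixed positive constants are allowed. Put

$$
\gamma_s=\frac{\beta_s}{p},\qquad\gamma_h=\frac{\beta_h}{d+q}.
$$

Inserting Facts 3 and 4 into Proposition 1 recovers Proposition 3 of Tan et al. (2026).

**Proposition 2.** *Under Assumptions 1–4, uniformly in $m\ge2$,*

$$
\mathbb E[\mathcal L(\hat s,\hat h)-\mathcal L(s^*,h^*)]
=\widetilde O\Big(\sum_{\nu\in\{s,h\}}\big\{n^{-2\gamma_\nu w_\nu}+n^{2w_\nu-1}+m^{-1/2}n^{w_\nu-1/2}\big\}\Big).
$$

Write $\wedge$ for the minimum. To balance these terms, define for $\gamma>0$ and $\kappa\ge0$

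$$
w_\kappa(\gamma)=\frac12\Big\{\frac{1+\kappa}{2\gamma+1}\wedge\frac1{\gamma+1}\Big\},
\qquad
a_\kappa(\gamma)=2\gamma\,w_\kappa(\gamma)=\frac{(1+\kappa)\gamma}{2\gamma+1}\wedge\frac{\gamma}{\gamma+1}.
\tag{3}
$$

The function $w_\kappa$ is strictly decreasing with values in $(0,1/2)$, and $a_\kappa$ is strictly increasing.

**Theorem 1** (Rate of Belted Engression; Tan et al., 2026). *Let Assumptions 1–4 hold, and let $m\asymp n^\kappa$ with $\kappa\ge0$.*

*(1) Take $w_s=w_\kappa(\gamma_s)$ and $w_h=w_\kappa(\gamma_h)$, and set $\kappa_b^*=\frac{\beta_s}{\beta_s+p}\wedge\frac{\beta_h}{\beta_h+d+q}$. Then*

$$
\mathbb E[\mathcal L(\hat s,\hat h)-\mathcal L(s^*,h^*)]=
\begin{cases}
\widetilde O\Big(n^{-(1+\kappa)\left\{\frac{\beta_s}{2\beta_s+p}\wedge\frac{\beta_h}{2\beta_h+d+q}\right\}}\Big),&\kappa<\kappa_b^*,\\[2mm]
\widetilde O\Big(n^{-\left\{\frac{\beta_s}{\beta_s+p}\wedge\frac{\beta_h}{\beta_h+d+q}\right\}}\Big),&\kappa\ge\kappa_b^*.
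\end{cases}
$$

*(2) Suppose also that the coordinates of $s^*$ are Hölder of every order. Take $w_h=w_\kappa(\gamma_h)$ and any fixed $w_s\in(0,w_h]$. Then*

$$
\mathbb E[\mathcal L(\hat s,\hat h)-\mathcal L(s^*,h^*)]=
\begin{cases}
\widetilde O\Big(n^{-\frac{(1+\kappa)\beta_h}{2\beta_h+d+q}}\Big),&\kappa<\frac{\beta_h}{\beta_h+d+q},\\[2mm]
\widetilde O\Big(n^{-\frac{\beta_h}{\beta_h+d+q}}\Big),&\kappa\ge\frac{\beta_h}{\beta_h+d+q}.
\end{cases}
$$

**Remark 3** (Comparison with Tan et al., 2026). Separating the stochastic and Monte Carlo errors, as Chai et al. (2026) and Chen et al. (2026) also do, leaves two random processes to control over the network class. Tan et al. handle the first by localization, a theory that rests on Talagrand's concentration inequality. The second is a process of U-statistics. Here one application of Lemma 2 replaces both analyses.

Our description of their proof follows their Remark 1, as their supplement was not available to us. Our results do not depend on its contents, because Proposition 2 allows all architecture constants and all choices of $w_s$ and $w_h$.

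### 4.2 The Engression Baseline and Comparison of Rates and Sizes

The same argument gives the remaining rate and size results of Tan et al. (2026, Proposition 4 and Theorems 2 and 3).

**Corollary 1.** *Let $\|Y\|\le B_Y$ almost surely and $m\asymp n^\kappa$. Suppose that $g^*(x,\eta)\sim Q_x$ for almost every $x$, and that the coordinates of $g^*$ lie in $\mathcal H^{\beta_g}([0,1]^{p+q},B_g)$. Put $\gamma_g=\beta_g/(p+q)$. Let $\hat g$ minimize $\hat{\mathcal L}$ over $\mathcal F_{NN}^{p+q,r}(W_g,D_g,\bar B_g)$, where $\bar B_g\ge B_Y$ is fixed and the architecture, of size $S_g$, is as in Assumption 4 with $w_g=w_\kappa(\gamma_g)$. Then*

$$
\mathbb E[\mathcal L(\hat g)-\mathcal L(g^*)]=\widetilde O\big(n^{-a_\kappa(\gamma_g)}\big).
$$

*If the conditions of Theorem 1(1) also hold and $\beta_g=\beta_s\wedge\beta_h$, then the rate exponent in Theorem 1(1) strictly exceeds $a_\kappa(\gamma_g)$, and $(S_s+S_h)/S_g\to0$.*

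## 5 Conclusion

The convergence rate of Belted Engression follows from a second-moment bound for one block and an average over swaps. The two simulation regimes arise from the choice of a single scalar $\lambda$. The belt matters only when counting parameters and approximating the target. Proposition 1 therefore applies equally to other bounded generator architectures, whether or not they contain the true conditional law.

## References

Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics* 33, 1497–1537.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* 20(63), 1–17.

Bartlett, P. L. and Mendelson, S. (2006). Empirical minimization. *Probability Theory and Related Fields* 135, 311–334.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 321–352.

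Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.

Chen, J., Guo, Z. and Shen, X. (2026). Error analysis of neural-network-based Engression. arXiv:2607.27723.

*Conditional flow matching: Statistical guarantees and stability of generation.* Preprint, arXiv:2612.42058.

Grünwald, P., Steinke, T. and Zakynthinou, L. (2021). PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. *Conference on Learning Theory*. arXiv:2106.09683.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Huang, J., Xu, G. and Zhu, J. (2026). Theoretical analysis of Engression and reverse Markov Engression. arXiv:2606.01002.

Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *Annals of Statistics* 51, 691–716.

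Li, Y., Han, H. and Jun, K.-S. (2026). Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 145–147.

Shen, X. and Meinshausen, N. (2025). Engression: Extrapolation through the lens of distributional regression. *Journal of the Royal Statistical Society, Series B* 87, 653–677.

Song, Y., Ma, X., Yang, Y. and Shao, X. (2026). Comparing and ranking conditional generative models via expected conditional maximum mean discrepancy. arXiv:2612.17659.

Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference* 143, 1249–1272.

Tan, W., Li, B. and Xue, L. (2026). Belted Engression: Sufficient dimension reduction for generative distributional regression. arXiv:2609.23789.

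Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 264–280.

Wang, C., Song, Y. and Yang, Y. (2026). Identifiable conditional generative models with monotone Bernstein networks. arXiv:2612.09302.

## Supplementary Materials

### S.1 Proof of Lemma 1

The loss $\ell_g$ is the average, over the $\binom m2$ pairs $j<k$, of

$$
\xi_{jk}=\tfrac12\big(\|Y-G_j\|+\|Y-G_k\|-\|G_j-G_k\|\big)\in[0,B].
$$

Given $(X,Y)$, each $\xi_{jk}$ has mean $\mathrm{ES}(Q_X^g,Y)$. Together with (1), this shows that $|f_g|\le B$, that $Pf_g=\mathcal E(g)$, and that

$$
\big|\mathbb E[f_g\mid X,Y]\big|
=\tfrac12\big|D_e^2(Q_X^g,\delta_Y)-D_e^2(Q_X,\delta_Y)\big|
\le\sqrt{2B}\,D_e(Q_X^g,Q_X).
$$

For the inequality, factor the difference of squares. Each of the two distances is at most $\sqrt{2B}$ by (1), and they differ by at most $D_e(Q_X^g,Q_X)$ by Fact 1. Squaring and using (1) again gives

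$$
\mathbb E\big[(\mathbb E[f_g\mid X,Y])^2\big]\le4B\,\mathcal E(g).
$$

Given $(X,Y)$, terms $\xi_{jk}$ with disjoint index pairs are independent. Each pair meets $2m-3$ pairs, itself included, and each covariance is at most $B^2/4$. Hence

$$
\mathrm{Var}(f_g\mid X,Y)\le\frac{2m-3}{\binom m2}\cdot\frac{B^2}4\le\frac{B^2}m.
$$

The last two displays add up to the bound on $Pf_g^2$. ∎

### S.2 Proof of Lemma 2

Let $\mathbf Z'=(Z_1',\dots,Z_n')$ be an independent copy of $\mathbf Z$, and define

$$
T_f=\prod_{i=1}^n\big(1+2\lambda f(Z_i')\big)\,e^{-\lambda f(Z_i)-\lambda f(Z_i')}.
$$

Every factor is positive, since $|2\lambda f|\le1/2$.

Hold the $2n$ points fixed, and consider the $2^n$ ways of exchanging $Z_i$ with $Z_i'$ for some set of indices $i$. The number $t_i=\lambda f(Z_i)+\lambda f(Z_i')$ is unaffected by these swaps. For a fixed $f$, the average of $T_f$ over all swaps is therefore exactly

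$$
\prod_{i=1}^n(1+t_i)e^{-t_i}\le1.
$$

Choose at most $K$ functions $f_1,f_2,\dots$ in $\mathcal F$ that represent all its restrictions to the $2n$ points. After any swap, the function $\hat f$ computed from the new first sample agrees with one of them on these points, so $T_{\hat f}\le\sum_kT_{f_k}$. Thus the average of $T_{\hat f}$ over all swaps is at most $K$. Each swap preserves the law of $(\mathbf Z,\mathbf Z')$, so $\mathbb ET_{\hat f}\le K$.

Now apply Jensen's inequality and the bound $\log(1+t)\ge t-t^2$ for $|t|\le1/2$:

$$
\log K\ge\mathbb E\log T_{\hat f}
\ge\sum_{i=1}^n\mathbb E\big[\lambda\hat f(Z_i')-4\lambda^2\hat f(Z_i')^2-\lambda\hat f(Z_i)\big].
$$

Since $\mathbf Z'$ is independent of $\hat f$, the right side equals $\lambda n\,\mathbb E[P\hat f-4\lambda P\hat f^2-P_n\hat f]$. ∎

### S.3 Proof of Proposition 1

For $g\in\mathcal G$, let $\bar g$ be the generator obtained by rounding each coordinate up to the grid $\tau_k=-b+2bk/n$, $0\le k\le n$. Then $\|\bar g-g\|\le B/n$ everywhere, and (2) gives

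$$
|f_{\bar g}-f_g|\le2B/n.
\tag{4}
$$

On $2n$ given blocks, $f_{\bar g}$ is determined by the values of $\bar g$ at $2nm$ inputs. The $l$th coordinate of $\bar g$ at an input $u$ is determined by the $n$ comparisons $g_l(u)>\tau_k$, $0\le k<n$. By Fact 2, these $2n^2m$ comparisons have at most $(2n^2m+1)^V$ outcomes for each $l$. So Lemma 2 applies to $\{f_{\bar g}:g\in\mathcal G\}$ with $\log K=H$.

Let $\tilde g$ be the rounding of $\hat g$, and set

$$
\frac1\lambda=32B+2B\sqrt{\frac n{mH}}.
$$

Since $\lambda\le1/(32B)$, Lemma 1 gives $4\lambda Pf_{\tilde g}^2\le\frac12\mathcal E(\tilde g)+4\lambda B^2/m$. Lemma 2 then yields

$$
\tfrac12\mathbb E\,\mathcal E(\tilde g)
\le\mathbb EP_nf_{\tilde g}+\frac{4\lambda B^2}m+\frac H{\lambda n}
\le\mathbb EP_nf_{\tilde g}+32B\frac Hn+4B\sqrt{\frac H{nm}}.
$$

For any fixed $g\in\mathcal G$ we have $P_nf_{\hat g}\le P_nf_g$. Hence (4) gives $\mathbb EP_nf_{\tilde g}\le\mathcal E(g)+2B/n$. It also gives $\mathcal E(\hat g)\le\mathcal E(\tilde g)+2B/n$. Therefore

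$$
\mathbb E\,\mathcal E(\hat g)\le2\mathcal E(g)+\frac{6B}n+64B\frac Hn+8B\sqrt{\frac H{nm}}.
$$

The claim follows because $H\ge1$. ∎

### S.4 Proof of Proposition 2

We apply Proposition 1 with $b=\bar B_h$. As $\mathcal E\le B$, it suffices to consider large $n$.

The variable $h^*(s^*(X),\eta)$ has the law of $Y$, so it lies in $\mathcal Y$ almost surely. After a change on a null set for $(X,\eta)$, the map $g^*(x,e)=h^*(s^*(x),e)$ is thus a generator, and $\mathcal E(g^*)=0$. In particular, $\mathcal L(\hat s,\hat h)-\mathcal L(s^*,h^*)=\mathcal E(\hat s,\hat h)$.

*Pseudo-dimension.* Each coordinate of $h(s(x),e)$ is computed by one ReLU architecture. To build it, place $h$ after $s$, connect $e$ directly to the first hidden layer of $h$, and apply $\sigma$ to the outputs of $s$. The last operation changes nothing, since $s\ge0$. This architecture has at most $S_s+S_h$ parameters and $D_s+D_h+2=\widetilde O(1)$ layers. Since $S_\nu\asymp W_\nu^2D_\nu=\widetilde O(n^{2w_\nu})$, Fact 3 gives

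$$
H=\widetilde O(n^{2w_s}+n^{2w_h}).
\tag{5}
$$

*Approximation.* Fix a small $c>0$. Apply Fact 4 to the coordinates of $s^*$ and of $h^*$ with $(N,M)=(\lceil cN_\nu\rceil,\lceil cM_\nu\rceil)$, for $\nu=s$ and $\nu=h$ respectively. Running the coordinate networks in parallel gives networks $s_0$ and $h_0$. Their uniform Euclidean errors $\varepsilon_s$ and $\varepsilon_h$ satisfy

$$
\varepsilon_\nu=O\big((N_\nu M_\nu)^{-2\gamma_\nu}\big)=\widetilde O(n^{-2\gamma_\nu w_\nu}).
$$

Let $s$ be $s_0$ clipped to $[0,1]^d$, and let $h$ be $h_0$ clipped to $\mathcal Y$. Clipping to $[u,v]$ is the map $t\mapsto u+\sigma(t-u)-\sigma(t-v)$, so it costs one layer of constant width. By Assumptions 3 and 4, the pair $(s,h)$ belongs to the prescribed classes once $c$ is small enough and $n$ is large.

Clipping to a cube does not increase the distance to any point of that cube. Hence, almost surely,

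$$
\begin{aligned}
\|h(s(X),\eta)-g^*(X,\eta)\|
&\le\|h_0(s(X),\eta)-h^*(s^*(X),\eta)\|\\
&\le\varepsilon_h+L_h\|s(X)-s^*(X)\|\le\varepsilon_h+L_h\varepsilon_s.
\end{aligned}
$$

By (2) and $\mathcal E(g^*)=0$, it follows that $\mathcal E(s,h)\le2(\varepsilon_h+L_h\varepsilon_s)$. Substituting this bound and (5) into Proposition 1 completes the proof. ∎

### S.5 Proof of Theorem 1

By (3), $w=w_\kappa(\gamma)$ satisfies $2\gamma w\le1-2w$ and $2\gamma w\le(1+\kappa)/2-w$. Since $m\asymp n^\kappa$, this gives

$$
n^{-2\gamma w}+n^{2w-1}+m^{-1/2}n^{w-1/2}=O\big(n^{-a_\kappa(\gamma)}\big).
\tag{6}
$$

Moreover, the first term in the minimum defining $a_\kappa(\gamma)$ is strictly smaller than the second exactly when $\kappa<\gamma/(\gamma+1)$.

For part (1), Proposition 2 and (6) give the exponent $a_\kappa(\gamma_s)\wedge a_\kappa(\gamma_h)=a_\kappa(\gamma_s\wedge\gamma_h)$. Writing out (3) at $\gamma=\gamma_s\wedge\gamma_h$ gives the two stated cases, with threshold $\gamma/(\gamma+1)=\kappa_b^*$.

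For part (2), fix $\beta_s$ so large that $\gamma_sw_s\ge\gamma_hw_h$. As $w_s\le w_h$, each term with $\nu=s$ in Proposition 2 is then at most the corresponding term with $\nu=h$. By (6), the exponent is $a_\kappa(\gamma_h)$, as claimed. ∎

### S.6 Proof of Corollary 1

Take $b=\bar B_g$. Fact 3 gives $H=\widetilde O(n^{2w_g})$. Fact 4, clipping and (2) give $\inf_g\mathcal E(g)=\widetilde O(n^{-2\gamma_gw_g})$, as in Section S.4. The rate now follows from Proposition 1 and (6).

If $\beta_g=\beta_s\wedge\beta_h$, then $\gamma_g<\gamma_s$ because $q\ge1$, and $\gamma_g<\gamma_h$ because $d<p$. Strict monotonicity in (3) gives $a_\kappa(\gamma_s\wedge\gamma_h)>a_\kappa(\gamma_g)$ and $w_s,w_h<w_g$. Finally, for $\nu\in\{s,h,g\}$,

$$
S_\nu\asymp W_\nu^2D_\nu\asymp n^{2w_\nu}\,\frac{\log\log n}{\log n},
$$

so $(S_s+S_h)/S_g\to0$. ∎
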